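\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathbf{R}}

\title{On the convexity of the range set of $m$ quadratic functions:\\ separation and a test with optimal exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Chu and Sheu proved that the joint range of two quadratic functions is non-convex exactly when a level set of one function separates a level set of the other, and derived a polynomial-time convexity test. We extend both results to any number $m$ of quadratic functions on $\R^n$, with no assumption on their matrices. Non-convexity is equivalent to the separation of an intersection of $m-1$ level sets by one further level set. For integer coefficients of $\tau$ bits, such a separation can be found or ruled out in time $\tau^{O(1)}(n+1)^{O(m^2)}$, which is polynomial for every fixed $m$. Under the Exponential Time Hypothesis, the order $m^2$ of the exponent is optimal, even for quadratic forms.
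\end{abstract}

\section{Introduction}

Let $F=(f_1,\dots,f_m):\R^n\to\R^m$, where $f_i(x)=x^TA_ix+2a_i^Tx+a_{i0}$ and each $A_i$ is a real symmetric matrix, possibly zero. The joint range of these functions is
\[
\Ran(F)=\{F(x)\mid x\in\R^n\}\subset\R^m .
\]
We study the following problem:
\[
\text{(P$_m$): What makes $\Ran(F)$ non-convex, and how fast can convexity be decided?}
\]

The case $m=2$ is well understood. Dines \cite[1941]{Dines} showed that two quadratic forms always have a convex range, a fact which underlies the $\mathcal S$-lemma. With linear terms allowed, Polyak \cite[1998]{Polyak} gave a sufficient condition, and Flores-Baz\'an and Opazo \cite[2016]{FO16} gave a necessary and sufficient one. Our starting point is the theorem of Nguyen, Chu and Sheu \cite{NCS}: $\Ran(f_1,f_2)$ is non-convex if and only if a level set of one function separates a level set of the other, and this can be checked in polynomial time. Xu and Pokutta \cite[2026]{XP} recently used a classification of these planar ranges to derive inequalities for non-convex quadratic programs.

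Less is known for $m\ge3$. Polyak \cite[1998]{Polyak} proved convexity for three forms in $n\ge3$ variables with a positive definite linear combination. Tuan and Huy \cite[2026]{TH} characterized the convexity of the upper image $\Ran(F)+\R^3_+$ of three forms. Maps with some linear components are treated in \cite[2021]{FO21}. For general $m$, Ramana and Goldman \cite[1995]{RG} showed that convexity is equivalent to $\Ran(F)+\Ran(F_H)=\Ran(F)$, where $F_H$ is the quadratic part of $F$. They also showed that recognizing convexity is NP-hard when $m$ is part of the input. Dymarsky, Gryazina, Volodin and Polyak \cite[2018]{DGVP} developed a randomized search for certificates of non-convexity, aimed at generic maps. To our knowledge, no exact polynomial-time test for arbitrary $F$ has been published for any fixed $m\ge3$.

Our main result answers (P$_m$) for every $m$. All implied constants in this paper are absolute.

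\begin{theorem}\label{thm:main}
Let $m\ge2$.
\begin{enumerate}
\item[(a)] $\Ran(F)$ is non-convex if and only if there are indices $i\ne j$ and numbers $\alpha,\beta,\gamma_k\in\R$, $\mu_k\in[-1,1]$ $(k\ne i,j)$ such that
\begin{equation}\label{eq:sep}
\{f_j=\beta\}\quad\text{separates}\quad \{f_i=\alpha\}\cap\bigcap_{k\ne i,j}\{f_k-\mu_kf_j=\gamma_k\}.
\end{equation}
\item[(b)] If $F$ has integer coefficients of at most $\tau$ bits, a deterministic algorithm decides whether $\Ran(F)$ is convex in $\tau^{O(1)}(n+1)^{O(m^2)}$ bit operations. In the non-convex case it returns real algebraic data satisfying \eqref{eq:sep}.
\item[(c)] Assume the Exponential Time Hypothesis (ETH). No algorithm decides the convexity of $\Ran(F)$ in time $\varphi(m)L^{o(m^2)}$, where $L$ is the input length and $\varphi$ is any computable function. This remains true if all $f_i$ are quadratic forms.
\end{enumerate}
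\end{theorem}

For $m=2$ there are no indices $k$, and (a) is the separation criterion of \cite{NCS}. Its proof below is short and does not use \cite{NCS}. Most of the work goes into (b) and (c).

The closest algorithmic results are those of Barvinok \cite[1993]{Barvinok} and of Grigoriev and Pasechnik \cite[2005]{GP} on systems of few quadratic equations. The latter test whether a \emph{given} point lies in $\Ran(F)$ in $(n+1)^{O(m)}$ arithmetic operations. By (c), deciding convexity is strictly harder under ETH. We take from these two papers the idea of expressing critical points through a few multipliers, after a perturbation which keeps the corank of a matrix pencil small. We arrange this idea so that one rational map serves all points of $\R^m$ at once, which leads to the exponent $O(m^2)$.

The sections are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:sep} translates \eqref{eq:sep} into a statement about lines in $\R^m$.
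\item Section~\ref{sec:char} proves (a), and shows that none of the $m-2$ coefficients $\mu_k$ can be dropped.
\item Section~\ref{sec:alg} gives the algorithm in (b).
\item Section~\ref{sec:lower} proves the lower bound (c).
\item Section~\ref{sec:impl} treats constrained ranges and upper images. It also shows, with no complexity hypothesis, that the exponent $m^2$ governs the number of components of $\R^m\setminus\Ran(F)$.
\end{itemize}

We write $\{f=\alpha\}$ for $\{x\in\R^n\mid f(x)=\alpha\}$, and $F_H(x)=(x^TA_1x,\dots,x^TA_mx)$. The null space of a matrix $M$ is $\mathcal N(M)$, the Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is a vector of ones.

\section{Separating an Intersection of Level Sets}\label{sec:sep}

We apply the notion of separation of Nguyen and Sheu \cite[2019]{NS}, in the equivalent form given in \cite[Proposition 3]{NCS}, to an arbitrary set.

\begin{definition}
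The level set $\{g=\beta\}$ \emph{separates} $Z\subset\R^n$ if $g-\beta$ has no zero on $Z$ and takes both signs on $Z$.
\end{definition}

Fix $i\ne j$. The data $\alpha,\beta,\gamma_k,\mu_k$ in Theorem~\ref{thm:main}(a) correspond bijectively to the pairs $y,e\in\R^m$ with
\begin{equation}\label{eq:e}
e_i=0,\qquad e_j=1,\qquad -1\le e_k\le1\quad(k\ne i,j),
\end{equation}
through
\begin{equation}\label{eq:data}
\alpha=y_i,\qquad\beta=y_j,\qquad\mu_k=e_k,\qquad\gamma_k=y_k-e_ky_j .
\end{equation}

\begin{proposition}\label{prop:line}
Under this correspondence, \eqref{eq:sep} holds if and only if there are $s_-<0<s_+$ with
\begin{equation}\label{eq:line}
y+s_-e\in\Ran(F),\qquad y\notin\Ran(F),\qquad y+s_+e\in\Ran(F).
\end{equation}
\end{proposition}

\begin{proof}
Let $Z$ be the intersection in \eqref{eq:sep}. By \eqref{eq:e} and \eqref{eq:data}, $x\in Z$ if and only if $F(x)=y+(f_j(x)-\beta)e$. Hence the set of values of $f_j-\beta$ on $Z$ is $\{s\in\R\mid y+se\in\Ran(F)\}$.
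\end{proof}

\section{Characterizing Non-convexity of $\Ran(F)$ by Separation}\label{sec:char}

We need a line which detects non-convexity and along which one coordinate is constant. It will be a chord of a parabola contained in $\Ran(F)$. Identity \eqref{eq:RG} below is the one underlying the criterion of Ramana and Goldman \cite{RG}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
[Sufficiency] By Proposition~\ref{prop:line}, \eqref{eq:sep} gives a point outside $\Ran(F)$ which lies between two points of $\Ran(F)$.

[Necessity] If $\Ran(F)$ is non-convex, there are $x,u\in\R^n$ and $0<t<1$ such that
\[
y=(1-t)F(x-tu)+tF(x+(1-t)u)\notin\Ran(F).
\]
Write $F(x+su)=F(x)+sb+s^2d$, where $b\in\R^m$ and $d=F_H(u)$. Then
\begin{equation}\label{eq:RG}
y=F(x)+\kappa d,\qquad\kappa=t(1-t)>0 .
\end{equation}
Since $y\neq F(x)$, some $d_i$ is non-zero. Put $\sigma=b_i/d_i$. The equation $s^2+\sigma s-\kappa=0$ has two real roots of opposite signs, and each root $s$ satisfies
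\[
F(x+su)-y=sb+(s^2-\kappa)d=s(b-\sigma d).
\]
The vector $b-\sigma d$ has $i$th entry zero, and it is non-zero because $y\notin\Ran(F)$. Let $j$ index an entry of largest modulus, and divide the vector by that entry to obtain $e$. Then \eqref{eq:e} holds, and so does \eqref{eq:line} for suitable $s_-<0<s_+$. Proposition~\ref{prop:line} gives \eqref{eq:sep}.
\end{proof}

The case $m=2$ might suggest that level sets of the $f_k$ themselves always suffice. This is false for every $m\ge3$.

\begin{example}
For $x\in\R$ and $z,w,w'\in\R^{m-2}$, let
\[
G(x,z,w,w')=(x+z^Tw,\ x^2+z^Tw',\ z_1^2,\dots,z_{m-2}^2).
\]
Its range is the union of $\R^2\times(\R_+^{m-2}\setminus\{0\})$ and a parabola in the plane $\Pi=\R^2\times\{0\}$, so it is non-convex. If a segment with endpoints in $\Ran(G)$ leaves $\Ran(G)$, it does so in $\Pi$, and then both endpoints lie in $\Pi$.

Let $F=TG$, where $T$ is invertible with first two columns $(1,\dots,1)^T$ and $(1,2,\dots,m)^T$. Every $e$ satisfying \eqref{eq:line} is a non-zero vector of $T\Pi$, so it has at most one zero entry. Thus $\Ran(F)$ is non-convex, and in every separation \eqref{eq:sep} all $m-2$ coefficients $\mu_k$ are non-zero.
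\end{example}

\section{An Algorithm for Deciding Convexity of $\Ran(F)$}\label{sec:alg}

General quantifier elimination applied to $(\exists x)\,F(x)=y$ has a cost exponential in $n$. We first replace the $n$ variables $x$ by $O(m)$ variables. Put $D_i=\operatorname{diag}(1^i,2^i,\dots,n^i)$ and, for $\delta\in\R$ and $\lambda=(\lambda_0,\dots,\lambda_m)\in\R^{m+1}$,
\[
M(\delta,\lambda)=\lambda_0I+\sum_{i=1}^m\lambda_i(A_i+\delta D_i),\qquad a(\lambda)=\sum_{i=1}^m\lambda_ia_i .
\]
The next lemma is a version of the deformation of Grigoriev and Pasechnik \cite{GP}.

\begin{lemma}\label{lem:corank}
For all but finitely many $\delta\in\R$, we have $\dim\mathcal N(M(\delta,\lambda))\le m$ for every $\lambda\ne0$.
\end{lemma}

\begin{proof}
We may assume $n>m$. Consider the pairs $(\zeta,[\nu])\in\mathbb C\times\mathbb P^m(\mathbb C)$ for which
\[
\nu_0I+\sum_{i=1}^m\nu_i(\zeta A_i+D_i)
\]
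has rank less than $n-m$. They form a Zariski closed set. Since projective space is complete, the projection $E\subset\mathbb C$ of this set is Zariski closed. For $\zeta=0$ the matrix is $\operatorname{diag}(p(1),\dots,p(n))$, where $p(t)=\sum_{i=0}^m\nu_it^i$ has at most $m$ roots. Hence $0\notin E$, and $E$ is finite. The claim holds whenever $\delta\ne0$ and $1/\delta\notin E$: take $\zeta=1/\delta$ and $\nu=(\lambda_0,\delta\lambda_1,\dots,\delta\lambda_m)$.
\end{proof}

Let $v(t)=(1,t,\dots,t^{n-1})^T$. For $\theta=(\delta,\lambda,t_1,\dots,t_m,u_1,\dots,u_m)\in\R^{3m+2}$, write $M=M(\delta,\lambda)$ and define
\[
W=M^2+\sum_{k=1}^mv(t_k)v(t_k)^T,\qquad\Delta=\det W,\qquad
P=\operatorname{adj}(W)\Big(\sum_{k=1}^mu_kv(t_k)-Ma(\lambda)\Big).
\]
Both $\Delta$ and the entries of $P$ are polynomials in $\theta$ of degree $O(n^2)$. Where $\Delta(\theta)\ne0$, put $X(\theta)=P(\theta)/\Delta(\theta)\in\R^n$.

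\begin{lemma}\label{lem:formula}
A point $y\in\R^m$ belongs to $\Ran(F)$ if and only if
\begin{equation}\label{eq:formula}
(\exists\rho)\ (\forall\varepsilon>0)\ (\exists\theta)\qquad
\Delta(\theta)\ne0,\quad\|X(\theta)\|^2\le\rho,\quad\|F(X(\theta))-y\|^2\le\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
If \eqref{eq:formula} holds, there is a bounded sequence along which $F$ tends to $y$. Any of its limit points is mapped to $y$.

Conversely, let $y=F(x^0)$ and put $\rho=\|x^0\|^2$. Take $\delta>0$ outside the exceptional set of Lemma~\ref{lem:corank}. Let $x$ be a point of least norm in the closed set defined by
\[
f_i(x)+\delta x^TD_ix=y_i+\delta (x^0)^TD_ix^0\qquad(1\le i\le m).
\]
This set contains $x^0$, so $\|x\|^2\le\rho$ and $|f_i(x)-y_i|\le\delta n^m\rho$. Since $\delta$ can be arbitrarily small, it suffices to find $\theta$ with $\Delta(\theta)\neq0$ and $X(\theta)=x$.

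By the Fritz John condition, the gradients at $x$ of $\|\cdot\|^2$ and of the $m$ constraints are linearly dependent. Thus there is $\lambda\ne0$ with $Mx=-a(\lambda)$, and $\dim\mathcal N(M)\le m$.

For any $w\ne0$, the polynomial $t\mapsto v(t)^Tw$ is non-zero. So the dimension of a non-zero subspace drops by one when it is intersected with a suitable hyperplane $v(t)^\perp$. We can therefore choose $t_1,\dots,t_m$ so that no non-zero vector of $\mathcal N(M)$ is orthogonal to all the $v(t_k)$. Then $W$ is positive definite. With $u_k=v(t_k)^Tx$ we get $Wx=-Ma(\lambda)+\sum_ku_kv(t_k)$, that is, $x=X(\theta)$.
\end{proof}

Because of the bound $\rho$, formula \eqref{eq:formula} describes $\Ran(F)$ exactly, even when this set is not closed.

We use two standard results. A \emph{basic set} is the solution set of finitely many polynomial conditions $h\star0$ with $\star\in\{<,\le,=,\ne,\ge,>\}$.

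\begin{lemma}[Renegar {\cite[Part I, Theorem 1.2]{Renegar}}]\label{lem:QE}
Let $S\subset\R^\ell$ be defined by a prenex formula with three quantifier blocks, of sizes $k_1,k_2,k_3$, in a bounded number of real polynomials of degree at most $d$, where $d\ge2$. Put $k=k_1k_2k_3$. Then $S$ is a union of $d^{O(\ell k)}$ basic sets, each defined by $d^{O(k)}$ polynomials of degree $d^{O(k)}$. For integer input coefficients of $\tau$ bits, this description is computable in $\tau^{O(1)}d^{O(\ell k)}$ bit operations and has integer coefficients of $(\tau+\ell)d^{O(k)}$ bits.
\end{lemma}

\begin{lemma}[{\cite{BPR96}, \cite[Chapters 7 and 13]{BPR}}]\label{lem:sample}
A basic set in $\R^k$ defined by $s$ polynomials of degree at most $d$, where $d\ge2$, has at most $(sd)^{O(k)}$ connected components. For integer coefficients of $\tau$ bits, one can decide whether it is empty, and otherwise compute a real algebraic point in it, in $\tau^{O(1)}(sd)^{O(k)}$ bit operations.
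\end{lemma}

\begin{proposition}\label{prop:pieces}
Each of $\Ran(F)$ and $\R^m\setminus\Ran(F)$ is a union of $(n+1)^{O(m^2)}$ basic sets, each defined by $(n+1)^{O(m)}$ polynomials of degree $(n+1)^{O(m)}$. If $F$ has integer coefficients of $\tau$ bits, these descriptions are computable in $\tau^{O(1)}(n+1)^{O(m^2)}$ bit operations and have coefficients of $\tau^{O(1)}(n+1)^{O(m)}$ bits.
\end{proposition}

\begin{proof}
Clear denominators in \eqref{eq:formula} by multiplying its last two inequalities by $\Delta^2$ and $\Delta^4$, respectively. The resulting formula, and likewise its negation, has $m$ free variables and blocks of sizes $1,1,3m+2$. It involves four polynomials, including $\varepsilon$, of degree $O(n^2)$. Apply Lemma~\ref{lem:QE} to both formulas.

It remains to bound the cost of writing down the formula. After doubling $F$, we may assume that the $A_i$ and $a_i$ are integral. The division-free method of \cite{Berkowitz} computes $\Delta$ and $P$ with polynomially many ring operations. The polynomials which occur have $3m+2$ variables and degree $O(n^2)$. Hence each has $(n+1)^{O(m)}$ coefficients, of length polynomial in $n,m,\tau$.
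\end{proof}

The procedure is as follows.
\begin{description}
\item[Step 1] Compute decompositions $\Ran(F)=\bigcup_{S\in\mathcal S}S$ and $\R^m\setminus\Ran(F)=\bigcup_{T\in\mathcal T}T$ as in Proposition~\ref{prop:pieces}.
\item[Step 2] For each $i\ne j$ and each $(S_-,T,S_+)\in\mathcal S\times\mathcal T\times\mathcal S$, use Lemma~\ref{lem:sample} to search for $(y,e,s_-,s_+)$ satisfying \eqref{eq:e} and
\[
s_-<0<s_+,\qquad y+s_-e\in S_-,\qquad y\in T,\qquad y+s_+e\in S_+ .
\]
\item[Step 3] If a solution is found, return ``non-convex'' with $i,j$ and the data \eqref{eq:data}. Otherwise return ``convex''.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Correctness follows from part (a) and Proposition~\ref{prop:line}. Step 2 examines $(n+1)^{O(m^2)}$ systems. Each has $2m+2$ variables and $(n+1)^{O(m)}$ polynomials of degree $(n+1)^{O(m)}$, with coefficients of $\tau^{O(1)}(n+1)^{O(m)}$ bits. By Lemma~\ref{lem:sample}, each system costs $\tau^{O(1)}(n+1)^{O(m^2)}$ bit operations. The total, including Step 1, is of the same form.
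\end{proof}

It matters that the basic sets are examined three at a time. Substituting \eqref{eq:formula} directly into the definition of convexity gives three alternating blocks of size $O(m)$, for which the general bounds yield only the exponent $O(m^3)$.

\section{Optimality of the Exponent}\label{sec:lower}

We encode the search for a clique of size $r^2$ with only $O(r)$ quadratic functions. As in familiar reductions to subset-sum problems, vertices are stored as digits: each of $r$ coordinates of a point holds $r$ vertices. To show that a point does \emph{not} describe a clique, it is enough to decode two of its coordinates, and this takes only $O(r)$ functions.

The first tool confines a vector to a small neighbourhood of a finite set by making a variance small. The number of inequalities does not depend on the size of the set.

\begin{lemma}\label{lem:table}
Let $E\subset\mathbb Z^d\cap[-K,K]^d$ be non-empty, with $K\ge1$, and let $0<\eta\le1/2$. In the unknowns $z\in\R^d$ and $\xi\in\R^E$, consider the $2d+4$ strict quadratic inequalities
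\begin{equation}\label{eq:table}
\Big|\sum_{e\in E}\xi_e^2-1\Big|<\eta,\qquad
\Big\|\sum_{e\in E}\xi_e^2e-z\Big\|_\infty<\eta,\qquad
\Big|\sum_{e\in E}\xi_e^2\|e\|^2-\|z\|^2\Big|<\eta .
\end{equation}
Every $z\in E$ extends to a solution. Every solution satisfies $\operatorname{dist}(z,E)\le5dK\sqrt\eta$.
\end{lemma}

\begin{proof}
For $z\in E$, take $\xi_z=1$ and all other entries zero. For any solution, $\|z\|_\infty\le(1+\eta)K+\eta\le2K$. Therefore
\begin{align*}
\sum_e\xi_e^2\|e-z\|^2
&=\Big(\sum_e\xi_e^2\|e\|^2-\|z\|^2\Big)-2z^T\Big(\sum_e\xi_e^2e-z\Big)+\|z\|^2\Big(\sum_e\xi_e^2-1\Big)\\
&\le\eta(1+\|z\|_1)^2\le9d^2K^2\eta .
\end{align*}
As $\sum_e\xi_e^2\ge1/2$, some $e\in E$ has $\|e-z\|^2\le18d^2K^2\eta$.
\end{proof}

Fix integers $r\ge1$ and $B\ge2$, and put $Q=B^r$. A \emph{test} is an integer $4\times(r+3)$ matrix $C$ with entries in $[-4Q,4Q]$. We identify its rows with the four affine functions
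\[
C[y,H]=C\,(1,y_1,\dots,y_r,H_1,H_2)^T,\qquad y\in\R^r,\ H\in\R^2 .
\]
Given a non-empty set $\mathcal C$ of tests, we say that
\begin{itemize}
\item $y\in\R^r$ is \emph{accepted} if, for some $C\in\mathcal C$ and $H\in\{0,\dots,Q-1\}^2$, all entries of $C[y,H]$ are positive;
\item $Y\in\{0,\dots,Q-1\}^r$ is \emph{rejected} if, for every such $C$ and $H$, some entry of $C[Y,H]$ is at most $-1$.
\end{itemize}

\begin{proposition}\label{prop:build}
Put $s=20r+37$ and $n=2rB+|\mathcal C|+27r+54$. In time polynomial in $r,B,|\mathcal C|$, one can construct a quadratic map $F:\R^n\to\R^{r+s}$ with integer coefficients such that
\begin{enumerate}
\item[(i)] if $y$ is accepted, then $\{y\}\times\R^s\subset\Ran(F)$;
\item[(ii)] if $Y$ is rejected, then $(Y,\mathbf 1)$ is not in the closure of $\Ran(F)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set
\[
d=4(r+3),\qquad K=4Q,\qquad\omega=\frac1{6(r+3)Q^2},\qquad\eta=\Big(\frac{\omega}{5dK}\Big)^2 .
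\]
For $y\in\R^r$, let $\Sigma(y)$ be the following system of strict inequalities.
\begin{itemize}
\item For $p\in\{1,2\}$ and $0\le l<r$, impose \eqref{eq:table} on a scalar unknown $h_{pl}$, with $E=\{0,\dots,B-1\}$ and its own vector $\xi$. Write $\widetilde H_p$ for the linear form $\sum_lh_{pl}B^l$.
\item Impose \eqref{eq:table} on an unknown $4\times(r+3)$ matrix $\widetilde C$, with $E=\mathcal C\subset\mathbb Z^d$ and its own vector $\xi$.
\item For each row $(c_0,c^T,c',c'')$ of $\widetilde C$, where $c\in\R^r$, introduce a new unknown $g$ and impose
\begin{equation}\label{eq:rows}
c^Ty-g>0,\qquad g+c_0+c'\widetilde H_1+c''\widetilde H_2>0 .
\end{equation}
\end{itemize}
There are $12r+(8r+28)+8=s-1$ inequalities. The vector $x$ of all unknowns has $2rB+|\mathcal C|+6r+16$ entries. The four unknowns $g$ can be chosen to satisfy \eqref{eq:rows} exactly when all entries of $\widetilde C[y,\widetilde H]$ are positive.

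If $y$ is accepted by means of $C$ and $H$, then $\Sigma(y)$ is solvable: take $\widetilde C=C$, and let the $h_{pl}$ be the base-$B$ digits of $H_p$.

If $Y$ is rejected and $\|y-Y\|_\infty\le\omega$, then $\Sigma(y)$ is not solvable. Indeed, given a solution, Lemma~\ref{lem:table} provides $C\in\mathcal C$ within $\omega$ of $\widetilde C$, and a digit within $\omega$ of each $h_{pl}$. These digits define $H\in\{0,\dots,Q-1\}^2$ with $\|\widetilde H-H\|_\infty\le Q\omega$. The entries of $(1,y,\widetilde H)$ have modulus at most $2Q$, so
\[
\|\widetilde C[y,\widetilde H]-C[Y,H]\|_\infty\le(r+3)(\omega\cdot2Q+4Q\cdot Q\omega)\le1 .
\]
Thus all entries of $C[Y,H]$ exceed $-1$, a contradiction.

We now turn the system into a map. Write its inequalities in the form ``polynomial $>0$'', with integer coefficients; note that $1/\eta$ is an integer of $O(r\log B)$ bits. Introduce a variable $x_0$ and put $q_1=x_0$. Let $q_2,\dots,q_5$ be the four polynomials $c^Ty-g$. The remaining polynomials do not involve $y$ and have degree at most two in $x$. Homogenize them to degree two with $x_0$, and call the results $q_6,\dots,q_s$.

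Each $q_k(y,x_0,x)$ has total degree at most two, and is homogeneous of degree one or two in $(x_0,x)$. So $\Sigma(y)$ is solvable if and only if some $(x_0,x)$ makes all $q_k(y,x_0,x)$ positive. Define
\begin{equation}\label{eq:F}
F(y,x_0,x,w)=\big(y,\ q_1(y,x_0,x)-w_1^2,\ \dots,\ q_s(y,x_0,x)-w_s^2\big),\qquad w\in\R^s .
\end{equation}
This map has $n$ variables. If $y$ is accepted, scaling $(x_0,x)$ makes all $q_k$ arbitrarily large, and $w$ then lowers them to any prescribed values. (The same scaling is used for upper images in \cite[Theorem 2]{TH}.) This proves (i). If $Y$ is rejected, $\Ran(F)$ misses the open set $\{y\mid\|y-Y\|_\infty<\omega\}\times(0,\infty)^s$, which proves (ii).
\end{proof}

\begin{theorem}\label{thm:clique}
Given a graph $\Gamma$ on $B\ge2$ vertices and an integer $r\ge2$, one can construct, in time polynomial in $B$ and $r$, a quadratic map $F$ with integer coefficients and $m=21r+37$ components such that
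\begin{enumerate}
\item[(i)] if $\Gamma$ has no clique of size $r^2$, then $\Ran(F)=\R^m$;
\item[(ii)] otherwise, neither $\Ran(F)$ nor its closure is convex.
\end{enumerate}
One can likewise construct $m+1$ quadratic forms whose joint range is convex if and only if $\Gamma$ has no clique of size $r^2$.
\end{theorem}

\begin{proof}
Name the vertices $0,\dots,B-1$. For $Y\in\{0,\dots,Q-1\}^r$, write $Y_i=\sum_{l=0}^{r-1}Y_{il}B^l$ in base $B$, so that $Y$ lists $r^2$ vertices $Y_{il}$. Call a pair of vertices \emph{bad} if they are equal or non-adjacent. Let $\mathcal C$ consist of two kinds of tests.
\begin{itemize}
\item For each $i$, take the test with all four rows equal to $-4y_i-1$, and the test with all four rows equal to $4y_i-4Q+3$.
\item For all positions $(i,l)\ne(i',l')$ and every bad pair $(a,a')$, take the test with rows
\[
4u+3,\qquad4(B^l-u)-1,\qquad4u'+3,\qquad4(B^{l'}-u')-1,
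\]
where $u=y_i-aB^l-B^{l+1}H_1$ and $u'=y_{i'}-a'B^{l'}-B^{l'+1}H_2$.
\end{itemize}
All entries lie in $[-4Q,4Q]$, and $|\mathcal C|\le2r+r^4B^2$. Let $F$ be given by Proposition~\ref{prop:build}. We use the fact that
\begin{equation}\label{eq:digit}
Y_{il}=a\iff0\le Y_i-aB^l-B^{l+1}H_1\le B^l-1\ \text{ for some integer }H_1,
\end{equation}
in which case $H_1=\lfloor Y_i/B^{l+1}\rfloor\in\{0,\dots,Q-1\}$.

(i) The tests of the first kind accept every $y$ outside the box $[-\frac12,Q-\frac12]^r$. For $y$ in the box, choose $Y\in\{0,\dots,Q-1\}^r$ with $\|y-Y\|_\infty\le\frac12$. Since $Y$ does not list a clique, two of its positions carry a bad pair. For the corresponding test, \eqref{eq:digit} gives $H$ such that $u\in[-\frac12,B^l-\frac12]$ and $u'\in[-\frac12,B^{l'}-\frac12]$. All four rows are then at least $1$. Hence every $y$ is accepted, and $\Ran(F)=\R^m$.

(ii) Let $Y$ list a clique. At $Y$, the rows of the first kind are at most $-1$. For a test of the second kind, we have $Y_{il}\ne a$ or $Y_{i'l'}\ne a'$, say the former. By \eqref{eq:digit}, for each integer $H_1$ the integer $u$ satisfies $u\le-1$ or $u\ge B^l$. So one of the first two rows is at most $-1$. Thus $Y$ is rejected, and $(Y,\mathbf 1)$ lies outside the closure of $\Ran(F)$. But it is the midpoint of the two points $(Y\pm(Q,0,\dots,0),\mathbf 1)$. These lie in $\Ran(F)$, because $Y\pm(Q,0,\dots,0)$ are outside the box.

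For the last assertion, let $z$ denote all the variables of $F$. The expression $\widehat F(z_0,z)=(z_0^2,\ z_0^2F(z/z_0))$ defines $m+1$ quadratic forms, and
\[
\Ran(\widehat F)=\{(t,tp)\mid t>0,\ p\in\Ran(F)\}\ \cup\ \big(\{0\}\times\Ran(F_H)\big).
\]
In case (ii), the slice $t=1$ is non-convex. In case (i), the first set is an open half-space, so the union is convex provided that $\Ran(F_H)$ is convex.

By \eqref{eq:F}, the components of $F_H$ are $r$ zeros, then $-w_1^2$, then the four functions $c^Ty-w_k^2$, and then $q_k-w_k^2$ for $k\ge6$. Take $x_0=1$, $y=(1,0,\dots,0)$, all $h_{pl}=0$ and all $g=4Q$. Let $\widetilde C$ be the test with rows $4y_1-4Q+3$, and choose the vectors $\xi$ to satisfy \eqref{eq:table}. At this point each $c^Ty$ equals $4$, and the second expression in \eqref{eq:rows} equals $3$. In particular $q_k>0$ for all $k\ge6$. Scaling $(y,x_0,x)$ and choosing $w$ gives $\Ran(F_H)=\{0\}^r\times(-\infty,0]\times\R^{s-1}$, which is convex.
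\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Under ETH, there is no algorithm deciding whether an $N$-vertex graph has a $k$-clique in time $\psi(k)N^{o(k)}$ with $\psi$ computable; see \cite{CHKX} and \cite[Theorem 14.21]{Cygan}.

Given such a graph and $2\le k\le N$, put $r=\lceil\sqrt k\rceil$ and add $r^2-k$ vertices, each adjacent to all other vertices. The new graph has an $r^2$-clique if and only if the old one has a $k$-clique. Theorem~\ref{thm:clique} produces, in time $N^{O(1)}$, a family of $O(\sqrt k)$ quadratic forms whose range is non-convex exactly in this case. A convexity test running in time $\varphi(m)L^{o(m^2)}$ would therefore solve the clique problem in time $\psi(k)N^{o(k)}$.
\end{proof}

\section{Implications}\label{sec:impl}

The algorithm also covers the related convexity questions of quadratic optimization, such as those for images of spheres and balls and for the upper images studied in \cite{TH}.

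\begin{corollary}
Let $F$ have integer coefficients of at most $\tau$ bits, and let $1\le p\le m$. Put $G=(f_1,\dots,f_p)$, and let $\Omega\subset\R^n$ be defined by one constraint $f_k=0$ or $f_k\le0$ for each $k>p$. The convexity of $G(\Omega)$, and that of $G(\Omega)+\R^p_+$, can be decided in $\tau^{O(1)}(n+m)^{O(m^2)}$ bit operations.
\end{corollary}

\begin{proof}
Add the square of a new variable to each $f_k$ occurring in an inequality constraint. For the second set, do the same to $f_1,\dots,f_p$. This gives a quadratic map $F'$ in at most $n+m$ variables, and the set in question is the slice of $\Ran(F')$ by $\R^p\times\{0\}$. Run Steps 1 and 2 on $F'$, with \eqref{eq:e} replaced by $y,e\in\R^p\times\{0\}$. A solution exists exactly when the slice is non-convex, and the cost is estimated as before.
\end{proof}

The next statement uses no complexity hypothesis.

\begin{corollary}
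For every quadratic map $F:\R^n\to\R^m$, the set $\R^m\setminus\Ran(F)$ has at most $(n+1)^{O(m^2)}$ connected components. For all $m\ge58$ and $n\ge m^2$, there is such a map for which it has at least $n^{\Omega(m^2)}$ components.
\end{corollary}

\begin{proof}
The upper bound follows by applying Lemma~\ref{lem:sample} to each basic set in Proposition~\ref{prop:pieces}.

For the lower bound, put $r=\lfloor(m-37)/21\rfloor\ge m/78$ and $B=\lceil\sqrt n\rceil$. For each $i\le r$, take the test whose rows are $4(y_i-H_1)-1$ and $3-4(y_i-H_1)$, each written twice. Every $Y\in\{0,\dots,Q-1\}^r$ is rejected. Every $y$ with a coordinate in $\{\frac12,\frac32,\dots,Q-\frac12\}$ is accepted. For the map of Proposition~\ref{prop:build}, the $Q^r=B^{r^2}\ge n^{r^2/2}$ points $(Y,\mathbf 1)$ therefore lie outside the range. Any two of them are on opposite sides of a hyperplane contained in the range, so they lie in different components of its complement.

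To reach exactly $m$ functions, append at most $20$ new variables as additional functions. This does not change the number of components. The number of variables is then at most
\[
2rB+28r+74\le m\sqrt n/5+2m\le n,
\]
and unused variables bring it to $n$.
\end{proof}

\section{Conclusion}

Separation of level sets describes the non-convexity of the joint range of any number $m$ of quadratic functions, once $m-2$ coefficients are allowed to vary. For each fixed $m$, a separation can be found or excluded in polynomial time. The degree of this polynomial is $O(m^2)$, and under ETH its order cannot be lowered. The procedure relies on exact real algebraic computation, so for $m=2$ the eigenvalue test of \cite{NCS} remains the practical choice. Our lower bound does not address families whose matrices have a positive definite linear combination, and we do not know whether the exponent can be reduced to $O(m)$ for them.

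\end{document}
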